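\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{propo}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Db}{\mathbf{D}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\Fb}{\mathbf{F}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Mb}{\mathbf{M}}
\newcommand{\Nb}{\mathbf{N}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Qb}{\mathbf{Q}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\Vb}{\mathbf{V}}
\newcommand{\Wb}{\mathbf{W}}
\newcommand{\Xb}{\mathbf{X}}
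\newcommand{\Yb}{\mathbf{Y}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\hb}{\mathbf{h}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\mub}{\boldsymbol{\mu}}
\newcommand{\xib}{\boldsymbol{\xi}}
\newcommand{\zetab}{\boldsymbol{\zeta}}
\newcommand{\Gammab}{\boldsymbol{\Gamma}}
\newcommand{\Pib}{\boldsymbol{\Pi}}
\newcommand{\Phib}{\boldsymbol{\Phi}}
\newcommand{\Xib}{\boldsymbol{\Xi}}
\newcommand{\Hbar}{\overline{\Hb}}
\newcommand{\bb}{\bar\beta}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Lsc}{\Lc_{\mathrm{SC}}}
\newcommand{\Lcvx}{\Lc_{\mathrm{cvx}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
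\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Hess}{Hess}

\begin{document}
\title{Training Dynamics of the Supervised Contrastive Loss:\\ Global Convergence with Unconstrained Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under the unconstrained features model (UFM), the minimizers of the supervised contrastive (SC) loss exhibit Neural-collapse (NC). Behnia and Thrampoulidis showed that a relaxation of this problem has no spurious local minima at high temperature. They conjectured that gradient descent finds a global solution even when class-imbalance or the temperature complicate the landscape. We study the dynamics on the unit sphere, where spurious minima can exist. We prove that gradient descent, started in a sufficiently narrow random cone, converges to a global solution with high probability. This holds for every temperature, all class sizes, and every dimension at least the number of classes. We also bound the training time. From a narrow cone, or from the uniform initialization with balanced classes, the excess loss decays at the $1/t$ rate of convex optimization, up to logarithmic factors and down to a level set by the dimension. For a fixed accuracy, dimension polylogarithmic in the number of samples suffices. For the two-view (SimCLR) loss, gradient descent separates exponentially many instances in the dimension, in time polynomial in their number.
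\end{abstract}

\section{Introduction}

The supervised contrastive (SC) loss \cite{khosla} trains an encoder by comparing normalized embeddings in pairs. It rewards similarity between samples that share a label and penalizes it otherwise. When every class consists of two views of one image, it is the self-supervised SimCLR loss \cite{simclr}.

Much of what is known about the learned embeddings comes from the study of Neural-collapse (NC) \cite{NC}. Late in training, the embeddings of each class merge into one vector, and for balanced data these vectors form a simplex equiangular tight frame (ETF). The standard tool for explaining this is the unconstrained features model (UFM) \cite{mixon,fang,graf}, in which the embeddings are free variables. Its global solutions under the SC loss are well studied. However, the problem is non-convex, and a description of its minimizers does not show that training reaches them.

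Behnia and Thrampoulidis \cite{BT} approached this question through the landscape. They relax the sphere to a ball and prove that all local minima are global, provided that the dimension $d$ exceeds the number of classes $k$ and the temperature $\tau$ is large. For balanced data their condition is about $\tau>2/\log k$. This is $0.87$ for ten classes, while $\tau=0.1$ is a common choice. They conjecture that gradient descent eventually finds a global solution, even in training setups with a more complicated landscape.

A landscape analysis cannot settle this for the normalized loss, which can have spurious local minima even when $d>k$ (Remark~\ref{rem:spurious}). It also gives no bound on the training time. Gradient descent avoids strict saddles almost surely \cite{lee}, but it may need exponential time to pass them \cite{du}. We therefore analyze the trajectories directly.

\subsection{Related Works}

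\noindent\textbf{Minimizers and landscape.}~For balanced classes, the ETF is the global solution of the SC loss \cite{graf}. Collapse and uniqueness of the solution for all temperatures and class sizes are shown in \cite{vock}, and the imbalanced geometry is studied in \cite{nguyen,jeong}. For the cross-entropy (CE) loss, benign landscapes are established in \cite{zhu,yaras}. The experiments in \cite{yaras} also suggest that gradient descent solves the SC problem on the sphere from a random start.

\noindent\textbf{Training dynamics.}~For the mean-squared-error loss, the dynamics of NC are studied in the UFM \cite{mixon,han} and in wide networks \cite{jacot}. For the CE loss, \cite{ji} proves convergence to a KKT point of a max-margin problem. Convergence to the ETF is proved in \cite{garrod} for balanced data, when $k$ is a power of two and the initialization is aligned with a Hadamard basis. For contrastive losses, \cite{calder} studies how linear separability emerges during training, and \cite{chaudhry} gives guarantees for Langevin dynamics with an annealed temperature. We are not aware of an earlier global convergence rate for noiseless training of the SC loss in the UFM, or of a convergence theorem that covers all temperatures.

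\noindent\textbf{Proof techniques.}~Lemma~\ref{lem:indep} is a dynamical form of the optimality certificate for factored convex problems \cite{journee,BT}. Following a small initialization along the unstable directions of a saddle is familiar from matrix factorization \cite{lilyu}. Lemma~\ref{lem:swap} adapts the argument of \cite{BT} that exchanges two embeddings of one class. Our volume argument is a quantitative relative of Rantzer's density criterion for almost-global stability \cite{rantzer}. The volume change under gradient descent was tracked for variational inference in \cite{duvenaud}, and a change of measure is applied to Langevin training in \cite{tsipory}.

\subsection{Contributions}

We first prove the conjecture of \cite{BT} for the UFM on the sphere, initialized in a narrow cone. Theorem~\ref{thm:global} gives exact convergence for every $\tau>0$, all class sizes and all $d\geq k$.

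We then give three non-asymptotic bounds, each of which also applies when $k\gg d$. Theorem~\ref{thm:cone} treats the cone initialization with arbitrary class sizes. Theorem~\ref{thm:uniform} treats the uniform initialization with balanced classes of any size. Theorem~\ref{thm:volume} gives explicit constants for small classes, which is the self-supervised regime, and allows any initialization with a bounded density.

\noindent\textbf{Notations.}~We write $\norm{\cdot}$ and $\ip{\cdot}{\cdot}$ for the Euclidean or Frobenius norm and inner product, and $\norm{\cdot}_{\mathrm{op}}$ for the operator norm. The vector $\ones$ has all entries one, $\eb_i$ is a standard basis vector, and $x_+=\max(x,0)$. The letter $C$ denotes a sufficiently large absolute constant, which may change from line to line.

\section{Problem Setup}

We have $n$ samples with labels $y_i\in\{1,\dots,k\}$, where $k\geq2$. Class $c$ has $n_c\geq2$ samples, and $R=\max_cn_c/\min_cn_c$ is the imbalance ratio. For balanced data ($R=1$) we write $m=n/k$. The embeddings are the columns of $\Hb=[\hb_1,\dots,\hb_n]\in\R^{d\times n}$, with $d\geq2$ and Gram matrix $\Gb=\Hb^\top\Hb$.

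Let $\beta=1/\tau$ and $\bb=1+\beta$. Set $\Qb_{ij}=1/(n_{y_i}-1)$ if $i\neq j$ and $y_i=y_j$, and $\Qb_{ij}=0$ otherwise. The SC loss is $\Lsc(\Hb)=\Lcvx(\Gb)$, where
\begin{equation}\label{eq:loss}
\Lcvx(\Gb)=\frac1n\sum_{i}\Big(\log\sum_{j\neq i}e^{\beta\Gb_{ij}}-\beta\sum_j\Qb_{ij}\Gb_{ij}\Big)
\end{equation}
is a convex function on symmetric matrices.

\subsection{Unconstrained Features Model (UFM)}

The UFM minimizes $\Lsc$ over the product of spheres
\[
\Mc=\{\Hb\in\R^{d\times n}:\norm{\hb_i}=1\text{ for all }i\}.
\]
As in \cite{BT}, we use the full-batch loss and omit the projection head. We keep the norm constraints as equalities.

\begin{definition}[Collapsed embeddings]
$\Hb$ is \emph{collapsed}, or has the NC property, if $\hb_i=\mub_{y_i}$ for all $i$ and some \emph{class vectors} $\Mb=[\mub_1,\dots,\mub_k]$.
\end{definition}

We measure progress against the convex relaxation
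\begin{equation}\label{eq:cvx}
\Lc^*=\min\{\Lcvx(\Gb):\Gb\succeq0,\ \Gb_{ii}=1\text{ for all }i\}.
\end{equation}
This value is a lower bound for the UFM in every dimension. The next fact is known \cite{graf,BT,vock}, and Appendix~\ref{app:prelim} includes a short proof.

\begin{propo}\label{prop:known}
Problem \eqref{eq:cvx} has a unique solution $\Gb^*$, and it is the Gram matrix of collapsed embeddings. Hence $\min_\Mc\Lsc=\Lc^*$ when $d\geq k$. For balanced data the class vectors form an ETF.
\end{propo}

Let $\Gb^\theta$ have entries $1$ when $y_i=y_j$ and $\theta$ otherwise. Its loss is
\[
\Lc_\theta=\sum_c\frac{n_c}{n}\log\big(n_c-1+(n-n_c)e^{-\beta(1-\theta)}\big).
\]
For balanced data $\Lc^*=\Lc_{-1/(k-1)}$. Differentiating in $\theta$ shows that orthogonal classes are then nearly optimal:
\begin{equation}\label{eq:OF}
\Lc_0-\Lc^*\leq\min\{\beta/(k-1),\,2\beta e^{-\beta}\}.
\end{equation}

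\subsection{Training and Initialization}

\noindent\textbf{Gradient methods.}~Let $\Pb_{ij}=e^{\beta\Gb_{ij}}/\sum_{\ell\neq i}e^{\beta\Gb_{i\ell}}$ for $j\neq i$, and $\Pb_{ii}=0$. Define
\begin{align*}
\Sm&=\tfrac12(\Pb+\Pb^\top)-\Qb,\qquad \lambda_i=-\textstyle\sum_j\Sm_{ij}\Gb_{ij},\\
\Bb&=\Sm+\diag(\lambda_1,\dots,\lambda_n).
\end{align*}
Then $\nabla\Lcvx=\frac\beta n\Sm$. We fix the unit of time by working with $f=\frac{n}{2\beta}\Lsc$, whose gradient on $\Mc$ is $g(\Hb)=\Hb\Bb$. \emph{Gradient flow} is
\begin{equation}\label{eq:flow}
\dot\Hb=-\Hb\Bb.
\end{equation}
\emph{Gradient descent} with step size $\eta$ replaces $\Hb$ by $\Hb-\eta\Hb\Bb$ and normalizes the columns. One step counts as time $\eta$.

\noindent\textbf{Initialization.}~The \emph{uniform initialization} draws the $\hb_i(0)$ independently and uniformly from the sphere. The \emph{cone initialization} with aperture $\epsilon$ fixes a unit vector $\zb$ and sets
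\begin{equation}\label{eq:cone}
\hb_i(0)=\frac{\zb+\epsilon\wb_i}{\norm{\zb+\epsilon\wb_i}},\qquad\wb_i\overset{\text{iid}}{\sim}\mathcal N(0,\Id_d).
\end{equation}
Neither uses the labels. The cone is the spherical counterpart of a small initialization. It also reflects the observation that untrained deep encoders map all inputs into a narrow cone \cite{liang}.

\section{Results}

All of our results use convexity in the same way. For $\Hb\in\Mc$ and any symmetric $\Gb'$ with unit diagonal,
\begin{equation}\label{eq:gap}
\Lsc(\Hb)-\Lcvx(\Gb')\leq\tfrac\beta n\ip{\Sm}{\Gb-\Gb'}=-\tfrac\beta n\ip{\Bb}{\Gb'}.
\end{equation}
A suboptimal loss thus forces $\Bb$ to have negative directions, which the flow \eqref{eq:flow} expands. The task is to show that such expansion cannot last long on the compact set $\Mc$.

\subsection{Gradient Descent Reaches a Global Solution}

We begin with two families of starting points from which the flow always succeeds.

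\begin{lemma}\label{lem:indep}
Suppose that $\Hb(0)$ has linearly independent columns, or is collapsed with linearly independent class vectors. Then gradient flow converges to a global solution of the UFM.
\end{lemma}

The first case needs $d\geq n$, and the second needs an initialization that knows the labels. The next lemma shows that a cone initialization moves close to the second family by itself. Fix a failure probability $\delta\in(0,1)$ and let
\[
p=nd\bb/\delta.
\]
Let $\Hbar(t)$ be the collapsed trajectory obtained by replacing each $\wb_i$ in \eqref{eq:cone} with the average over its class.

\begin{lemma}\label{lem:shadow}
For $\epsilon\leq p^{-C}$ there is a time $t_\epsilon\leq\log(1/\epsilon)$ such that the following holds with probability at least $1-\delta/2$. First, $\norm{\Hb(t_\epsilon)-\Hbar(t_\epsilon)}\leq Cp^2\sqrt\epsilon$. Second, if $d\geq k$, the class vectors of $\Hbar(t_\epsilon)$ satisfy $\sigma_{\min}(\Mb)\geq p^{-C}$.
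\end{lemma}

The reason is a property of the saddle $\zb\ones^\top$. Its only unstable directions are the contrasts between classes, and they all grow at the same rate $n/(n-1)$, \emph{whatever the class sizes}. The trajectory therefore leaves the saddle with all $k-1$ contrasts present.

\begin{theorem}[Global convergence]\label{thm:global}
Fix any $\tau>0$, any class sizes, any $d\geq k$ and any $\delta\in(0,1)$. For all sufficiently small $\epsilon$, the following holds with probability at least $1-\delta$ over the cone initialization. Gradient flow converges to a global solution of the UFM, and so does gradient descent with any sufficiently small step size. In particular, $\Gb(t)\to\Gb^*$ and the limit has the NC property.
\end{theorem}

\begin{remark}\label{rem:spurious}
The failure probability cannot be removed. For $d\geq4$, place the embeddings at the normalized roots of $D_d$, and give antipodal roots the same label. For any $2\leq k\leq d$ and small $\tau$, this is a spurious local minimum that attracts an open set of initial points (Appendix~\ref{app:prelim}). Every cone initialization gives that set positive probability.
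\end{remark}

\subsection{Convergence Rates from a Cone}

On a collapsed trajectory, the entries of $\Bb$ between different classes are positive. For balanced data, this sign pattern leads to a global rate.

\begin{lemma}\label{lem:det}
Let the data be balanced, and let $\Hb(0)$ be collapsed with linearly independent class vectors $\Mb$. For all $t>0$, gradient flow satisfies
\[
\Lsc(\Hb(t))-\Lc^*\leq\frac{\beta}{2(k-1)t}\log\frac{ek}{\det(\Mb^\top\Mb)}.
\]
\end{lemma}

When $d<k$ the determinant vanishes. We replace it by the Jacobian determinant of the flow, which also handles imbalance.

\begin{theorem}[Rate from a cone]\label{thm:cone}
Let the class sizes and $d\geq2$ be arbitrary. Let $t\geq1$ and $\log(1/\epsilon)\geq p^Ct$. With probability at least $1-\delta$ over the cone initialization, gradient flow at time $\log(1/\epsilon)+t$ satisfies
\[
\Lsc-\Lc^*\leq\frac{CR\beta\log p}{t}+3R^2k\,e^{-\beta\left(1-\frac{\beta}{d-1}\right)}.
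\]
If $R=1$ and $d\geq k$, the second term can be dropped.
\end{theorem}

For a target accuracy $\alpha\in(0,1)$, take $\beta=2\log(3R^2k/\alpha)$ and $d\geq2\beta+1$. The second term is then at most $\alpha$. So a dimension logarithmic in the number of classes and in the imbalance ratio suffices.

\subsection{Convergence Rates from the Uniform Initialization}

Theorem~\ref{thm:cone} asks for a very narrow cone. For balanced data we can dispense with the cone altogether.

\begin{theorem}[Rate from the uniform initialization]\label{thm:uniform}
Let the data be balanced, let $T\geq1$, and assume
\[
d\geq C\,\bb^4\,T^6\,\delta^{-2}\log(n\bb T/\delta).
\]
With probability at least $1-\delta$ over the uniform initialization, gradient flow satisfies
\[
\Lsc(\Hb(t))-\Lc^*\leq\frac\beta t\log\frac{CT\sqrt m}{\delta}\quad\text{for all }t\in(0,T].
\]
The same holds for gradient descent with $\eta\leq(n\bb T/\delta)^{-C}$.
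\end{theorem}

For fixed $\delta$, accuracy $\alpha$ is therefore reached with time and dimension both polynomial in $\bb$, $1/\alpha$ and $\log n$. No relation between $d$ and $k$ is required. The factor $\sqrt m$ reflects the initial size $m^{-1/2}$ of the class means.

\subsection{Small Classes and the Self-Supervised Loss}

For small $m$, a different argument gives much better constants. In \cite{BT}, two embeddings of one class are exchanged to rule out non-collapsed stationary points. The same exchange controls their distance along the whole trajectory, at every temperature.

\begin{lemma}\label{lem:swap}
Let $y_i=y_j$, $\hb_i\neq\hb_j$ and $\ub=\eb_i-\eb_j$. Under gradient flow,
\[
\frac{d}{dt}\log\norm{\hb_i-\hb_j}=-\frac{\ip{\Hb\ub}{\Hb\Bb\ub}}{\norm{\Hb\ub}^2}\leq-\frac12\ub^\top\Bb\ub.
\]
\end{lemma}
\begin{proof}
The matrix $\Xb=\Id-\ub\ub^\top$ exchanges $i$ and $j$, so $\Gb'=\Xb\Gb\Xb$ has the same loss as $\Gb$. By \eqref{eq:gap}, $\ip{\Bb}{\Gb'}\leq0$. Since $\ip{\Bb}{\Gb}=0$, this reads
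$(\ub^\top\Gb\ub)(\ub^\top\Bb\ub)\leq2\ub^\top\Gb\Bb\ub$.
\end{proof}

\begin{theorem}[Rate from any diffuse initialization]\label{thm:volume}
Let the data be balanced and $d\geq3$. Suppose $\Hb(0)$ has density at most $\rho^{n(d-2)}$ with respect to the uniform distribution on $\Mc$. For each $t>0$, with probability at least $1-e^{-n(d-2)/4}$, gradient flow satisfies
\begin{equation}\label{eq:vol1}
\Lsc(\Hb(t))\leq\Lc_0+\frac{m\beta(\beta+2)}{d-2}+\frac{m\beta(1+\log\rho)}{t}.
\end{equation}
If $m=2$, it also satisfies
\begin{equation}\label{eq:vol2}
\Lsc(\Hb(t))\leq\Lc_{\vartheta}+\frac{2\beta(1+\log\rho)}{t},\quad\vartheta=\frac{6\beta+4}{d-2}.
\end{equation}
For gradient descent with $\eta\leq(n\bb)^{-C}$, both bounds hold at multiples $t$ of $\eta$, with an added term $\eta(n\bb)^C$.
\end{theorem}

By \eqref{eq:OF}, $\Lc_0$ is close to $\Lc^*$ when there are many classes. The uniform initialization has $\rho=1$. An adversarial initialization, with each embedding moved uniformly at random within distance $s\leq1$, has $\log\rho\leq2\log(C/s)$. For $m=2$, $d=128$ and $\tau=0.5$, the middle term of \eqref{eq:vol1} is below $0.13$ for every $n$.

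\begin{corollary}\label{cor:simclr}
Let $m=2$, $\beta=4\log n$ and $d\geq48\log n+10$. For each $t>0$, with probability at least $1-e^{-n(d-2)/4}$ over the uniform initialization, gradient flow satisfies
\[
\Lsc(\Hb(t))\leq\frac1n+\frac{8\log n}{t}.
\]
\end{corollary}

Indeed, $\vartheta\leq1/2$, so $\Lc_\vartheta\leq ne^{-\beta/2}=1/n$. A sample whose second view is not its unique nearest neighbor has loss at least $\log2$. Hence the fraction of such samples is at most $\Lsc/\log2$, and it becomes small even when $n$ is exponential in $d$.

\subsection{Proof Sketch}

Complete proofs are in the appendices. Here we outline the two arguments that need no cone. Let $\Ub$ be the orthogonal projection onto the vectors in $\R^n$ that are constant on classes, and let $\Pib=\Ub-\frac1n\ones\ones^\top$. For balanced data $\Gb^0=m\Ub$ and $\Gb^*=\frac{n}{k-1}\Pib$, so \eqref{eq:gap} gives
\begin{equation}\label{eq:gamma}
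0\leq\Lsc(\Hb)-\Lc^*\leq\beta\gamma,\qquad\gamma:=-\frac{\tr(\Bb\Pib)}{k-1}.
\end{equation}

\noindent\textbf{Theorem~\ref{thm:uniform}.}~By \eqref{eq:gamma}, it suffices to bound $A(t)=\exp\int_0^t\gamma$. As long as $\Gb$ is nearly invariant under the symmetries of the labels, $A(t)$ is the factor by which the flow amplifies a perturbation of the initial class contrasts. Integration by parts on $\Mc$ shows that a bounded map cannot amplify these perturbations by more than $O(\sqrt m)$ on average. In turn, a bound on $A(t)$ makes each $\Gb_{ij}(t)$ a Lipschitz function of $\Hb(0)$. Concentration of measure then preserves the near-invariance.

\noindent\textbf{Theorem~\ref{thm:volume}.}~The flow changes log-volume on $\Mc$ at rate $-(d-1)\tr\Bb$, up to an error of at most $\beta n$. This combines expansion between classes with contraction within classes. We measure volume with a weight that is singular where two embeddings of one class meet. By Lemma~\ref{lem:swap}, the growth of this weight offsets the contraction. What remains is $-(d-2)\tr(\Bb\Ub)$, which bounds $\Lsc-\Lc_0$ by \eqref{eq:gap}. The weight is integrable, so only an exponentially small set of initial points can keep a large loss for long.

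\section{Discussion}

We showed that noiseless gradient methods minimize the SC loss in the UFM, including at temperatures where the landscape is not benign. Several questions remain. The aperture in Theorem~\ref{thm:global} is not explicit, and the one in Theorem~\ref{thm:cone} is exponentially small. With imbalance, our rate stops at a level that is small only at low temperature, although the flow converges exactly when $d\geq k$. Theorems~\ref{thm:uniform} and~\ref{thm:volume} assume balanced classes and give approximate optimality, and we do not expect the exponents in Theorem~\ref{thm:uniform} to be sharp. Finally, all results concern free embeddings and full batches. A shared encoder or a fixed set of mini-batches breaks the symmetry between samples of one class, on which our proofs rely.

\newpage
\appendices
\onecolumn

\section{Preliminaries, Proposition~\ref{prop:known} and Remark~\ref{rem:spurious}}\label{app:prelim}

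\noindent\textbf{Hessian.}~Along a geodesic of $\Mc$ with velocity $\Vb=[\vb_1,\dots,\vb_n]$, we have $\dot\Gb_{ij}=\vb_i^\top\hb_j+\hb_i^\top\vb_j$ and $\ddot\Gb_{ij}=2\vb_i^\top\vb_j-(\norm{\vb_i}^2+\norm{\vb_j}^2)\Gb_{ij}$. Differentiating \eqref{eq:loss} twice gives
\begin{equation}\label{eq:hess}
\Hess f[\Vb,\Vb]=\tr(\Vb\Bb\Vb^\top)+\frac\beta2\sum_i\Var_{j\sim\Pb_{i\cdot}}\big(\vb_i^\top\hb_j+\hb_i^\top\vb_j\big),
\end{equation}
where $\Pb_{i\cdot}$ is the probability distribution in row $i$ of $\Pb$.

\noindent\textbf{Symmetry.}~The dynamics commute with rotations of $\R^d$ and with permutations of the samples that map classes onto classes. In particular, collapsed embeddings stay collapsed.

\noindent\textbf{Smoothness.}~On $\Mc$ we have $|\Lsc(\Hb)-\Lsc(\Hb')|\leq4\beta\norm{\Hb-\Hb'}$. Since log-sum-exp has bounded derivatives, there is a number $1\leq L\leq(n\bb)^C$, independent of $d$, with two properties.
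\begin{enumerate}
\item Extend $f$ to a function $\tilde f$ by normalizing the columns of its argument. Within distance $1/2$ of $\Mc$, the derivatives of $\tilde f$ of orders one to three have norm at most $L$. On $\Mc$, $\nabla\tilde f=g$.
\item Extend $g$ to the product of unit balls by the formula $\Hb\Bb$. This extension is bounded by $L$ and is $L$-Lipschitz.
\end{enumerate}
One step of gradient descent is the map $\mathcal T_\eta$ with columns $(\hb_i-\eta g_i)/\sqrt{1+\eta^2\norm{g_i}^2}$. We interpolate the iterates by $\Hb(j\eta+s)=\mathcal T_s(\Hb(j\eta))$ for $0\leq s\leq\eta$. When $\eta L\leq1/C$, this path satisfies
\begin{equation}\label{eq:interp}
\norm{\dot\Hb+g(\Hb)}\leq C\eta L\norm{g(\Hb)}\leq\tfrac12\norm{g(\Hb)}.
\end{equation}
The loss is therefore non-increasing under both methods.

\vspace{3pt}
\noindent\textbf{Proof of Proposition~\ref{prop:known}.}~Average a minimizer over the label-preserving permutations. By convexity, the average is a minimizer. Its off-diagonal entries take a value $x_a$ within class $a$ and a value $x_{ab}$ between classes $a\neq b$, and its loss is
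\[
\sum_a\frac{n_a}{n}\log\Big(n_a-1+\sum_{b\neq a}n_be^{\beta(x_{ab}-x_a)}\Big).
\]
The $x_{ab}$ are the off-diagonal entries of the Gram matrix of the class means, whose diagonal is at most one. So raising every $x_a$ to one preserves feasibility. It strictly lowers the loss unless all $x_a$ already equal one. Hence the original minimizer is collapsed. With $x_a=1$ the loss is strictly convex in the $x_{ab}$, which gives uniqueness. For balanced data, uniqueness forces all $x_{ab}$ to be equal, and their smallest feasible value is $-1/(k-1)$. \qed

The last display also shows that $\Lc^*\geq\sum_a\frac{n_a}{n}\log(n_a-1)$. Using $\log(1+x)\leq x$ and $n_a/(n_a-1)\leq2$, we get
\begin{equation}\label{eq:theta}
\Lc_\theta-\Lc^*\leq2ke^{-\beta(1-\theta)}.
\end{equation}

\noindent\textbf{Proof of Remark~\ref{rem:spurious}.}~The embeddings are the $n=2d(d-1)$ vectors $(\pm\eb_r\pm\eb_s)/\sqrt2$, $r<s$. Every class sums to zero, so $\sum_j\Qb_{ij}\hb_j$ is parallel to $\hb_i$. The symmetry group is transitive, so $\Pb$ is symmetric and $\norm{\Bb}_{\mathrm{op}}\leq4$. The map $\xb\mapsto2(\hb_i^\top\xb)\hb_i-\xb$ permutes the roots, so $\sum_j\Pb_{ij}\hb_j$ is also parallel to $\hb_i$. Thus $\Hb$ is a critical point for every $\beta$.

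As $\beta\to\infty$, $\Pb_{i\cdot}$ tends to the uniform distribution on the nearest neighbors of $\hb_i$. Suppose all the limiting variances in \eqref{eq:hess} vanish. The nearest-neighbor graph is connected, so $\dot\Gb_{ij}$ takes a single value on its edges. After changing the sign of $\Vb$ if needed, this value is non-positive. By \cite[Corollary~3.4]{cohn}, $D_d$ is infinitesimally jammed for $d\geq4$, meaning that every tangent $\Vb$ with $\dot\Gb_{ij}\leq0$ on all edges is an infinitesimal rotation. Hence, for large $\beta$, the Hessian is positive definite orthogonally to the rotations. The rotation orbit of $\Hb$ is then a strict local minimum and attracts a neighborhood. It is not collapsed, so it is not global when $d\geq k$. \qed

\section{Proof of Lemma~\ref{lem:indep}}

We use the \L ojasiewicz inequality (see \cite{absil}). Since $f$ is real-analytic, every $\Hb_\infty\in\Mc$ has a neighborhood on which
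\begin{equation}\label{eq:loj}
|f(\Hb)-f(\Hb_\infty)|^{\nu}\leq C'\norm{g(\Hb)}
\end{equation}
for some $\nu\in(0,1)$ and $C'>0$. As a standard consequence, every trajectory of the flow on the compact manifold $\Mc$ converges. Let $\Hb_\infty$ be the limit and $\Bb_\infty=\lim\Bb(t)$.

Let $\mathcal X=\R^n$ in the first case of the lemma, and let $\mathcal X$ be the range of $\Ub$ in the second. In the second case $\Bb(t)$ commutes with the label-preserving permutations, and so with their average $\Ub$. In both cases, the symmetric matrix $\Bb(t)$ preserves $\mathcal X$ and $\Hb(0)$ is injective on $\mathcal X$.

Write $\Hb(t)=\Hb(0)\Phib(t)$, where $\dot\Phib=-\Phib\Bb$ and $\Phib(0)=\Id$. Then $\Phib(t)$ preserves $\mathcal X$ and $\mathcal X^\perp$. Since $\Hb(t)$ is bounded, injectivity shows that $\Phib(t)$ is uniformly bounded on $\mathcal X$, and so is its transpose. Therefore every solution of $\dot\xb=-\Bb(t)\xb$ in $\mathcal X$ is bounded.

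Suppose $\Bb_\infty$ has a negative eigenvalue on $\mathcal X$. Choose $s>0$ such that $\Db=(\Bb_\infty+s\Id)|_{\mathcal X}$ is invertible and still has a negative eigenvalue. Let $\varphi(\xb)=-\xb^\top\operatorname{sign}(\Db)\xb$. Along any solution in $\mathcal X$,
\[
\frac{d}{dt}\varphi(\xb)=2s\varphi(\xb)+2\xb^\top|\Db|\xb+2\xb^\top\operatorname{sign}(\Db)(\Bb(t)-\Bb_\infty)\xb\geq2s\varphi(\xb)
\]
for all $t$ beyond some $t_0$. A solution with $\varphi(\xb(t_0))>0$ is then unbounded, which is a contradiction.

Thus $\Bb_\infty\succeq0$ on $\mathcal X$. By Proposition~\ref{prop:known}, the range of $\Gb^*$ lies in $\mathcal X$. So $\ip{\Bb_\infty}{\Gb^*}\geq0$, and \eqref{eq:gap} gives $\Lsc(\Hb_\infty)\leq\Lc^*$. \qed

\section{Proofs of Lemma~\ref{lem:shadow} and Theorem~\ref{thm:global}}\label{app:shadow}

\noindent\textbf{Linearization.}~Let $\Hb_0=\zb\ones^\top$, $\Nb=\Id_d-\zb\zb^\top$ and $\kappa=n/(n-1)$. At $\Hb_0$ all $\lambda_i$ vanish, and $\Bb$ equals $\Bb_0=\frac{1}{n-1}(\ones\ones^\top-\Id)-\Qb$. This matrix has eigenvalue $0$ on $\ones$ and eigenvalue $-\kappa$ on the range of $\Pib$. On zero-sum vectors supported in class $c$, it has eigenvalue $\frac1{n_c-1}-\frac1{n-1}>0$.

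So $\Hb_0$ is critical, and the variance term in \eqref{eq:hess} vanishes there. The difference $\Yb=\Hb-\Hb_0$ obeys
\[
\dot\Yb=\mathcal A\Yb+\mathcal E(\Yb),\qquad\mathcal A\Yb=-\Nb\Yb\Bb_0,\qquad
\norm{\mathcal E(\Yb)-\mathcal E(\Yb')}\leq L(\norm{\Yb}+\norm{\Yb'})\norm{\Yb-\Yb'}
\]
for $\norm{\Yb},\norm{\Yb'}\leq1/2$, with $\mathcal E(0)=0$. The operator $\mathcal A$ is symmetric. It equals $\kappa$ on the range of the projection $\Yb\mapsto\Nb\Yb\Pib$, and it is negative semidefinite on the orthogonal complement.

\vspace{3pt}
\noindent\textbf{Proof of Lemma~\ref{lem:shadow}.}~Let $r=p^{-C_1}$ for a large absolute constant $C_1$. Assume $\epsilon\leq r^2$ and set $t_\epsilon=\kappa^{-1}\log(r/\epsilon)$. Let $\Wb=[\wb_1,\dots,\wb_n]$. By Markov's inequality, $\norm{\Wb}\leq p$ with probability at least $1-\delta/4$, and we work on this event. With $\overline\Yb=\Hbar-\Hb_0$,
\[
\Yb(0)=\epsilon\Nb\Wb+O(p^2\epsilon^2),\qquad\overline\Yb(0)=\epsilon\Nb\Wb\Ub+O(p^2\epsilon^2).
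\]
The two leading terms have the same unstable component $\epsilon\Xib$, where $\Xib=\Nb\Wb\Pib$. Since $\frac d{dt}\norm{\Yb}\leq(\kappa+L\norm{\Yb})\norm{\Yb}$ and $8Lpr\leq1$, a continuity argument gives
\begin{equation}\label{eq:small}
\norm{\Yb(t)},\ \norm{\overline\Yb(t)}\leq4p\epsilon e^{\kappa t}\qquad\text{for }t\leq t_\epsilon.
\end{equation}
For $\Db=\Yb-\overline\Yb$, Duhamel's formula and \eqref{eq:small} give
\[
\norm{\Db(t)}\leq Cp^2\epsilon+8Lp\epsilon e^{\kappa t}\int_0^t\norm{\Db(s)}\,ds\qquad\text{for }t\leq t_\epsilon.
\]
By Gronwall's inequality, the integral is at most $Cp^2\epsilon te^{8Lpr}$. Hence $\norm{\Db(t_\epsilon)}\leq Cp^2\epsilon(1+t_\epsilon)\leq Cp^2\sqrt\epsilon$, which is the first claim.

Duhamel's formula also gives $\overline\Yb(t_\epsilon)=r\Xib+O(Lp^2r^2)$. The columns of $\Xib$ in class $c$ equal $\xib_c=\zetab_c-\bar\zetab$, where the $\zetab_c\sim\mathcal N(0,\Nb/n_c)$ are independent and $\bar\zetab=\sum_c\frac{n_c}n\zetab_c$.

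Let $d\geq k$. For any unit vector $\vb$, the variable $\vb^\top(\zb+\zetab_c)$ is Gaussian with mean $x=\vb^\top\zb$ and variance $(1-x^2)/n_c$. Its density on $[-\frac12,\frac12]$ is at most $C\sqrt n$, as one sees by treating $|x|\leq3/4$ and $|x|>3/4$ separately. Condition on the other classes, and take $\vb$ orthogonal to their columns in $[\zb+\zetab_c]_c$. A union bound shows that, with probability at least $1-\delta/4$, each column has distance at least $\delta/(Ck\sqrt n)$ from the span of the others. Then $\sigma_{\min}([\zb+\zetab_c]_c)\geq\delta/(Cn^2)$.

Now $\zb+\zetab_c=(\Id+\bar\zetab\zb^\top)(\zb+\xib_c)$, with $\norm{\bar\zetab}\leq p$ and $\xib_c\perp\zb$. Therefore
\[
\sigma_{\min}([\zb+r\xib_c]_c)\geq r\,\sigma_{\min}([\zb+\xib_c]_c)\geq\frac{r\delta}{Cn^2(1+p)}.
\]
For large $C_1$, this is at least twice the error $O(Lp^2r^2)$. The second claim follows. \qed

\vspace{3pt}
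\noindent\textbf{Proof of Theorem~\ref{thm:global}.}~Let $\mathcal O\subset\Mc$ be the set of points whose flow converges to a global solution. Take a point of $\mathcal O$, with limit $\Hb_\infty$. Any path with $\norm{\dot\Hb+g}\leq\frac12\norm g$ satisfies $\dot f\leq-\frac13\norm g\norm{\dot\Hb}$. While it stays in the neighborhood where \eqref{eq:loj} holds,
\[
-\frac{d}{dt}\big(f-f(\Hb_\infty)\big)^{1-\nu}\geq\frac{1-\nu}{3C'}\norm{\dot\Hb}.
\]
So once such a path is close enough to $\Hb_\infty$, its remaining length is too small to leave the neighborhood. It then converges. The limit is critical because $\norm g\leq2\norm{\dot\Hb}$, and it is a global solution by \eqref{eq:loj}.

On a bounded time interval, the flow depends continuously on its starting point, and gradient descent tends to the flow as $\eta\to0$. With \eqref{eq:interp}, this proves two facts. The set $\mathcal O$ is open, and from each of its points gradient descent with small enough $\eta$ converges to a global solution.

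The collapsed embeddings with $\sigma_{\min}(\Mb)\geq p^{-C}$ form a compact set that does not depend on $\epsilon$. By Lemma~\ref{lem:indep} it lies in $\mathcal O$, so it has positive distance from $\Mc\setminus\mathcal O$. For small $\epsilon$, Lemma~\ref{lem:shadow} therefore gives $\Hb(t_\epsilon)\in\mathcal O$ with probability at least $1-\delta$. This is equivalent to $\Hb(0)\in\mathcal O$. \qed

\section{Proofs of Lemma~\ref{lem:det} and Theorem~\ref{thm:cone}}

Throughout this appendix, $\Gammab=\Mb^\top\Mb$ is the Gram matrix of the class vectors of a collapsed trajectory.

\vspace{3pt}
\noindent\textbf{Proof of Lemma~\ref{lem:det}.}~Let $\overline\Bb$ be the $k\times k$ matrix of $\Bb$ on the range of $\Ub$, in the basis of normalized class indicators. It is symmetric with positive off-diagonal entries, and
\[
\dot\Mb=-\Mb\overline\Bb,\qquad(k-1)\gamma=\tfrac1k\ones^\top\overline\Bb\ones-\tr\overline\Bb.
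\]
Let $\ub(t)\in\R^k$ solve $\dot\ub=\overline\Bb\ub$ with $\ub(0)=\ones$. Its entries stay positive. Also $\Mb\ub$ is constant, so $\ub^\top\Gammab\ub\leq k^2$. Define $\Psi=\frac12\log\det\Gammab+\frac1k\sum_a\log u_a$. Using $x+1/x\geq2$ for $x>0$,
\[
\dot\Psi=-\tr\overline\Bb+\frac1k\sum_{a,b}\overline\Bb_{ab}\frac{u_b}{u_a}\geq(k-1)\gamma.
\]
Since $\tr\Gammab=k$, the product of the $k-1$ largest eigenvalues of $\Gammab$ is at most $(\frac k{k-1})^{k-1}\leq e$. By the AM--GM inequality,
\[
e^{2\Psi}\leq e\,\lambda_{\min}(\Gammab)\frac{\norm{\ub}^2}{k}\leq\frac ek\,\ub^\top\Gammab\ub\leq ek.
\]
Hence $2(k-1)\int_0^t\gamma\leq\log(ek/\det\Gammab(0))$. The lemma follows from \eqref{eq:gamma} and the monotonicity of the loss. \qed

\vspace{3pt}
\noindent\textbf{Proof of Theorem~\ref{thm:cone}.}~We work on the event of Lemma~\ref{lem:shadow}. By Gronwall's inequality, $\norm{\Hb(t_\epsilon+t)-\Hbar(t_\epsilon+t)}\leq Cp^2\sqrt\epsilon\,e^{Lt}$. By the assumption on $\epsilon$, the two losses differ by at most $\beta/t$. Since $t_\epsilon\leq\log(1/\epsilon)$, it suffices to bound the loss of $\Hbar(t_\epsilon+t)$. If $R=1$ and $d\geq k$, then $\det\Gammab(t_\epsilon)\geq p^{-Ck}$, and Lemma~\ref{lem:det} gives the claim. We prove the general bound in three steps.

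\emph{Step 1: volume expansion.} Identify collapsed embeddings with $(\mathbb S^{d-1})^k$. On this set,
\[
f=\frac1{2\beta}\sum_an_a\log Z_a,\qquad Z_a=n_a-1+\sum_{b\neq a}n_be^{\beta(\Gammab_{ab}-1)},\qquad\dot\mub_a=-\frac1{n_a}\operatorname{grad}_{\mub_a}f.
\]
The spherical Laplacian of $e^{\beta\Gammab_{ab}}$ in either argument is $[\beta^2(1-\Gammab_{ab}^2)-\beta(d-1)\Gammab_{ab}]e^{\beta\Gammab_{ab}}$. Also $\Delta\log Z_a\leq\Delta Z_a/Z_a$. So the divergence of this flow is at least $(d-1)\psi$, where
\[
\psi=\sum_{a\neq b}\omega_{ab}\big(\Gammab_{ab}-\theta(1-\Gammab_{ab}^2)\big),\qquad\omega_{ab}=\frac{n_a+n_b}{2Z_a}e^{\beta(\Gammab_{ab}-1)},\qquad\theta=\frac{\beta}{d-1}.
\]
The sum is over ordered pairs.

\emph{Step 2: expansion controls the loss.} We use $\frac{2n_an_b}{n(n_a+n_b)}\leq\frac Rk$. By \eqref{eq:gap},
\begin{align*}
\Lsc-\Lc_\theta&\leq\beta\sum_{a\neq b}\frac{2n_an_b}{n(n_a+n_b)}\,\omega_{ab}(\Gammab_{ab}-\theta)
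\leq\frac{\beta R}{k}\sum_{a\neq b}\omega_{ab}(\Gammab_{ab}-\theta)_+
\leq\frac{\beta R}{k}\Big(\psi+\sum_{a\neq b}\omega_{ab}(\theta-\Gammab_{ab})_+\Big).
\end{align*}
Since $Z_a\geq n_a/2$, we have $\omega_{ab}\leq2Re^{\beta(\Gammab_{ab}-1)}$. The inequality $xe^{-x}\leq1/2$ then gives $\beta\omega_{ab}(\theta-\Gammab_{ab})_+\leq Re^{-\beta(1-\theta)}$. Together with \eqref{eq:theta},
\begin{equation}\label{eq:psi}
\Lsc-\Lc^*\leq\frac{\beta R}{k}\psi+3R^2ke^{-\beta(1-\theta)}.
\end{equation}

\emph{Step 3: the total expansion is bounded.} By rotation invariance, we may draw $\zb$ uniformly at random. Given $\zb$, the vectors $\mub_a(0)$ are independent. With $x=\sqrt{n_a}/\epsilon\geq1$, the density of $\mub_a(0)$ relative to the uniform distribution is at most
\[
\frac{\int_0^\infty s^{d-1}e^{-(s-x)^2/2}\,ds}{\int_0^\infty s^{d-1}e^{-s^2/2}\,ds}\leq2(1+2x)^{d-1}\leq(6\sqrt n/\epsilon)^{d-1}.
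\]
The first inequality is Minkowski's inequality for the $(d-1)$-th moment of a Gaussian. Apply this bound to $k-1$ of the vectors. The remaining factor integrates to one over $\zb$. So the joint density is at most $(6\sqrt n/\epsilon)^{(k-1)(d-1)}$.

The flow is a diffeomorphism of $(\mathbb S^{d-1})^k$, so its Jacobian determinant has mean one under the uniform distribution. By Liouville's formula, Step 1 and Markov's inequality, with probability at least $1-\delta/2$,
\[
\int_0^{t_\epsilon+t}\psi\leq(k-1)\log(6\sqrt n/\epsilon)+\log(2/\delta).
\]
The function $\psi$ is $p^C$-Lipschitz and equals $\kappa(k-1)$ at $\Hb_0$. For large $C_1$, the bound \eqref{eq:small} therefore gives $\int_0^{t_\epsilon}\psi\geq(k-1)\log(r/\epsilon)-1$. Subtracting, the dependence on $\epsilon$ cancels:
\[
\int_{t_\epsilon}^{t_\epsilon+t}\psi\leq Ck\log p.
\]
Average \eqref{eq:psi} over $[t_\epsilon,t_\epsilon+t]$ and use the monotonicity of the loss. \qed

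\section{Proof of Theorem~\ref{thm:uniform}}

Let $\mathcal G$ be the group of permutations that map classes onto classes. It has two orbits on ordered pairs $i\neq j$, namely the pairs within a class and the pairs across classes. Let $\osc(\Hb)$ be the largest value of $|\Gb_{ij}-\Gb_{i'j'}|$ over two pairs in the same orbit. A superscript $\circ$ denotes the average of a matrix under conjugation by $\mathcal G$. Set
\[
\omega=\frac{1}{C_0\bb T},\qquad K=\frac{1200\,T}{\delta},\qquad A(t)=\exp\int_0^t\gamma(s)\,ds,\qquad
u_t=\max\Big\{\max_{s\leq t}\frac{\osc(\Hb(s))}{\omega},\ \frac{A(t)}{K\sqrt m}\Big\},
\]
where $C_0$ is a large absolute constant. By \eqref{eq:gamma}, $A$ is non-decreasing. We will show that $u_T<1/2$ with probability at least $1-\delta$. Then $\int_0^t\gamma\leq\log(K\sqrt m)$ for all $t\leq T$, and \eqref{eq:gamma} proves the theorem for the flow.

\vspace{3pt}
\noindent\textbf{Step 1: nearly symmetric embeddings.}~Let $\bar\pi=\frac1n\sum_{y_i\neq y_j}\Pb_{ij}\in(0,1)$ and $\bar\lambda=\frac1n\sum_i\lambda_i\in[-2,2]$. The matrix $\Bb^\circ$ has diagonal $\bar\lambda$, within-class entries $-\bar\pi/(m-1)$ and cross-class entries $\bar\pi/(n-m)$. Its eigenvalues are $\bar\lambda$ on $\ones$, $\bar\lambda+\bar\pi/(m-1)$ on the kernel of $\Ub$, and $\bar\lambda-\bar\pi k/(k-1)$ on the range of $\Pib$. Since $\tr(\Bb^\circ\Pib)=\tr(\Bb\Pib)$, the last one equals $-\gamma$. Hence
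\begin{equation}\label{eq:Bcirc}
\Bb^\circ\Pib=-\gamma\Pib,\qquad\Bb^\circ\succeq-\gamma\Id,\qquad0\leq\gamma\leq4.
\end{equation}

Let $\Eb=\Ub+\frac1n\ones\ones^\top$. This matrix is symmetric and non-negative. Its rows have sum $2$ and norm at most $2/\sqrt m$. Also $\Ub\Eb=\Eb$, and $\Eb^2\leq3\Eb$ entrywise.

Suppose $\osc(\Hb)\leq\omega$. Two entries of $\Pb$ in one orbit then have ratio at most $e^{2\beta\omega}$. So $\Pb_{ij}$ and $|\Sm_{ij}|$ are at most $C\Eb_{ij}$, and $|\Sm_{ij}-\Sm^\circ_{ij}|\leq C\bb\omega\Eb_{ij}$. Let $x$ and $x'$ be the within-class and cross-class entries of $\Gb^\circ$. Then $\lambda_i=\bar\pi(x-x')+O(\bb\omega)$. Since $\Gb^\circ\succeq0$, we have $1+(m-1)x-mx'\geq0$, and so $x-x'\geq-2/m$. It follows that
\begin{equation}\label{eq:near}
\norm{\Bb-\Bb^\circ}_{\mathrm{op}}\leq C\bb\omega,\qquad\lambda_i\geq-\frac2m-C\bb\omega,\qquad\norm{\dot\hb_i}\leq C.
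\end{equation}
Write $\nabla_j$ for the gradient in $\hb_j$. Differentiating the softmax gives $\norm{\nabla_j\Pb_{i\ell}}\leq\beta\Pb_{i\ell}(2\Id_{ij}+\Id_{\ell j}+\Pb_{ij})$. Sum this bound, and the one with $i$ and $\ell$ exchanged, over $\ell$. With the definition of $\lambda_i$, we obtain
\begin{equation}\label{eq:dB}
\sum_\ell\norm{\nabla_j\Bb_{i\ell}}\leq C\bb\,(\Id+\Eb)_{ij}.
\end{equation}

\noindent\textbf{Step 2: sensitivity to the initialization.}~Assume $u_t<1$. Let $J_s$ be the differential of the map $\Hb(0)\mapsto\Hb(s)$. For a unit tangent vector $\Vb(0)$, the tangent vector $\Vb(s)=J_s\Vb(0)$ satisfies
\[
\dot\Vb=-\Vb\Bb-\mathcal R\Vb,\qquad\mathcal R\Vb:=\Hb\,d\Bb[\Vb].
\]
The operator $\mathcal R$ has $d\times d$ blocks $\mathcal R_{ij}=\sum_\ell\hb_\ell(\nabla_j\Bb_{i\ell})^\top$. By \eqref{eq:dB}, their Frobenius norms are at most $C\bb(\Id+\Eb)_{ij}$. For tangent $\Vb$, the quantity $\ip{\Vb}{\mathcal R\Vb}$ is the variance term in \eqref{eq:hess}, so it is non-negative. In particular, $\vb_i^\top\mathcal R_{ii}\vb_i\geq0$.

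By \eqref{eq:Bcirc} and \eqref{eq:near}, $\frac d{ds}\norm{\Vb}\leq(\gamma+C\bb\omega)\norm{\Vb}$. For large $C_0$, this gives
\begin{equation}\label{eq:J}
\norm{J_s}_{\mathrm{op}}\leq2A(s)\leq2K\sqrt m\qquad\text{for }s\leq t.
\end{equation}
For a single column, we drop the term $\mathcal R_{ii}$ by its sign and get
\[
\frac d{ds}\norm{\vb_i}\leq-\lambda_i\norm{\vb_i}+C\bb\sum_{j\neq i}\Eb_{ij}\norm{\vb_j}\leq C\bb\omega\norm{\vb_i}+C\bb\frac{\norm{\Vb}}{\sqrt m}.
\]
By \eqref{eq:J}, $\norm{\vb_i(s)}\leq\Lambda:=C\bb TK$ for all $i$ and $s\leq t$.

Consequently, on the open set $\{u_t<1\}$ of initial points, $\Gb_{ij}(s)$ has gradient norm at most $2\Lambda$. By \eqref{eq:dB}, $\gamma(s)$ has gradient norm at most $C\bb\Lambda$. So $u_t$ is locally $C\Lambda/\omega$-Lipschitz on this set. Define the cutoff
\[
\chi_t=\min\{1,(3-4u_t)_+\}.
\]
It equals one when $u_t\leq1/2$ and vanishes when $u_t\geq3/4$. It is $\mathcal G$-invariant, and it is $C\Lambda/\omega$-Lipschitz on all of $\Mc$ for the geodesic distance.

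\vspace{3pt}
\noindent\textbf{Step 3: the oscillation stays small.}~For two pairs in one orbit, let $F=\chi_t\cdot(\Gb_{ij}(t)-\Gb_{i'j'}(t))$. This function has mean zero by symmetry, and it is $C\Lambda$-Lipschitz by Step 2. The manifold $\Mc$ has Ricci curvature $d-2$. So every $\ell$-Lipschitz function of mean zero satisfies $\Pr(|F|\geq s)\leq2e^{-(d-2)s^2/(2\ell^2)}$ \cite{ledoux}. A union bound gives
\begin{equation}\label{eq:osc}
\Pr\big(\chi_t=1,\ \osc(\Hb(t))\geq\omega/4\big)\leq2n^4\exp\Big(-\frac{d\omega^2}{C\Lambda^2}\Big).
\end{equation}
At $t=0$ the same bound holds without the cutoff, since $\Gb_{ij}(0)$ is $2$-Lipschitz.

\vspace{3pt}
\noindent\textbf{Step 4: the amplification stays small.}~Let $\mathcal P$ be the projection $\Vb\mapsto\Vb\Pib$ on $\R^{d\times n}$, which has rank $(k-1)d$. Let $N$ be the orthogonal projection onto the tangent space at $\Hb(0)$. Define $\varrho(s)=\tr(\mathcal PJ_sN)$, so that $\varrho(0)=(k-1)(d-1)\geq kd/4$. By \eqref{eq:Bcirc},
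\[
\frac{d}{ds}(\Vb\Pib)=\gamma\Vb\Pib-\Vb(\Bb-\Bb^\circ)\Pib-\mathcal P\mathcal R\Vb.
\]
Assume $u_t<1$ and $s\leq t$. The second operator on the right has nuclear norm at most $C\bb\omega kd$. For the third, the blocks of $\Vb\mapsto(\mathcal R\Vb)\Ub$ have Frobenius norms at most $C\bb\Eb_{ij}$. So $\mathcal P\mathcal R$ has Frobenius norm at most $C\bb\sqrt k$, and nuclear norm at most $C\bb k\sqrt d$. With \eqref{eq:J},
\[
\frac d{ds}\,\frac{\varrho(s)}{A(s)}\geq-C\bb\big(\omega+d^{-1/2}\big)kd.
\]
By the choice of $\omega$ and the assumption on $d$, we conclude that $\varrho(t)\geq kdA(t)/8$ whenever $u_t<1$.

Regard $\Fb=\Hb(t)\Pib$ as a function of $\Hb(0)$. It satisfies $\norm{\Fb}\leq\sqrt n$. The tangent vector field $N\Fb$ has divergence $\varrho(t)-(d-1)\ip{\Hb(0)\Pib}{\Fb}$, and $\E\norm{\Hb(0)\Pib}^2=k-1$. Integration by parts on $\Mc$ gives
\[
\frac{kd}8\,\E[\chi_tA(t)]\leq\E[\chi_t\varrho(t)]=(d-1)\E\big[\chi_t\ip{\Hb(0)\Pib}{\Fb}\big]-\E\ip{\nabla\chi_t}{N\Fb}\leq d\sqrt{kn}+\frac{C\Lambda\sqrt n}{\omega}\leq2kd\sqrt m.
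\]
The last step uses $d\geq C\Lambda/\omega$. By Markov's inequality,
\begin{equation}\label{eq:amp}
\Pr\big(\chi_t=1,\ A(t)\geq K\sqrt m/4\big)\leq64/K.
\end{equation}

\noindent\textbf{Step 5: conclusion.}~Suppose $u_0<1/2\leq u_T$, and let $t^*$ be the first time with $u_{t^*}=1/2$. On $[0,t^*]$ we have $\chi_t=1$, $|\dot\Gb_{ij}|\leq C$ and $\gamma\leq4$. If $\osc(\Hb(t^*))=\omega/2$, then the event in \eqref{eq:osc} occurs at the last multiple of $\omega/C$ before $t^*$. Otherwise $A(t^*)=K\sqrt m/2$, and the event in \eqref{eq:amp} occurs at the last multiple of $1/8$ before $t^*$. Adding the bound for $t=0$,
\[
\Pr(u_T\geq1/2)\leq\frac{CT}{\omega}\,n^4\exp\Big(-\frac{d\omega^2}{C\Lambda^2}\Big)+\frac{576\,T}{K}.
\]
Since $\Lambda^2/\omega^2\leq C\bb^4T^6\delta^{-2}$, the assumption on $d$ makes this at most $\delta$.

\vspace{3pt}
\noindent\textbf{Gradient descent.}~Assume $u_T<1/2$. Let $\Db(t)$ be the difference between interpolated gradient descent and the flow. It is tangent at $\Hb(t)$ up to an error $O(\norm{\Db}^2)$. By \eqref{eq:hess}, \eqref{eq:interp}, \eqref{eq:Bcirc} and \eqref{eq:near},
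\[
\frac d{dt}\norm{\Db}\leq\big(\gamma+C\bb\omega+CL\norm{\Db}\big)\norm{\Db}+C\eta L^2.
\]
For $\eta\leq(n\bb T/\delta)^{-C}$, a continuity argument gives $\norm{\Db(t)}\leq C\eta L^2TK\sqrt m\leq1/(CLT)$ on $[0,T]$. The two losses then differ by at most $\beta/T$, which is absorbed in the constant of the theorem. \qed

\section{Proof of Theorem~\ref{thm:volume}}

\noindent\textbf{The weight.}~Let $\sigma$ denote the uniform distribution, and define
\[
q(\Hb)=\prod_{i<j,\ y_i=y_j}\norm{\hb_i-\hb_j}^{-2(d-2)/m}.
\]
Distances are at most $2$, so $\log q\geq-n(d-2)\log2$. The factor of $q$ belonging to one class is the geometric mean, over the $m$ samples $i$ of that class, of $\prod_{j\neq i,\,y_j=y_i}\norm{\hb_i-\hb_j}^{2-d}$. By Newton's shell theorem, $\int\norm{\hb-\hb'}^{2-d}\,d\sigma(\hb')=1$ for every unit vector $\hb$. So each of these $m$ products has integral one. The AM--GM inequality and the independence of the classes give $\int_\Mc q\,d\sigma\leq1$.

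Almost surely the embeddings are distinct at time zero. Embeddings of one class then remain distinct, because the flow is injective and commutes with their exchange. Let $\mathrm{Jac}_t$ be the Jacobian determinant of $\Hb(0)\mapsto\Hb(t)$, and set
\[
\Psi(t)=\log q(\Hb(t))+\log\mathrm{Jac}_t.
\]
By a change of variables, $\E e^{\Psi(t)}\leq\rho^{n(d-2)}\int q\,d\sigma\leq\rho^{n(d-2)}$. By Markov's inequality, with probability at least $1-e^{-n(d-2)/4}$,
\begin{equation}\label{eq:budget}
\Psi(t)-\Psi(0)\leq n(d-2)\big(\log\rho+\tfrac14+\log2\big)\leq n(d-2)(1+\log\rho).
\end{equation}

\noindent\textbf{Growth of $\Psi$.}~The sum of $(\eb_i-\eb_j)(\eb_i-\eb_j)^\top$ over the pairs in $q$ is $m(\Id-\Ub)$. Lemma~\ref{lem:swap} therefore gives
\[
\frac d{dt}\log q\geq(d-2)\tr\big(\Bb(\Id-\Ub)\big).
\]
Liouville's formula gives $\frac d{dt}\log\mathrm{Jac}_t=-\Delta f$. Summing \eqref{eq:hess} over an orthonormal tangent basis, we find $\Delta f=(d-1)\tr\Bb+\mathcal V$, where
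\[
\mathcal V=\frac\beta2\sum_i\Big(\tr\Cov_{j\sim\Pb_{i\cdot}}(\hb_j-\Gb_{ij}\hb_i)+\sum_j\Pb_{ij}(1-\Pb_{ij})(1-\Gb_{ij}^2)\Big).
\]
Hence $\dot\Psi\geq-(d-2)\tr(\Bb\Ub)-\tr\Bb-\mathcal V$. Since $\Ub=\Gb^0/m$, the identity in \eqref{eq:gap} turns this into
\begin{equation}\label{eq:growth}
\frac{m\beta}{n(d-2)}\dot\Psi\geq\frac\beta n\ip{\Sm}{\Gb-\Gb^0}-\frac{m\beta}{n(d-2)}(\tr\Bb+\mathcal V).
\end{equation}
We have $\mathcal V\leq\beta n$ and $\tr\Bb=\ip{\Qb-\Pb}{\Gb}\leq2n$. By \eqref{eq:gap}, the right side of \eqref{eq:growth} is at least $\Lsc-\Lc_0-m\beta(\beta+2)/(d-2)$. Integrate over $[0,t]$, and use \eqref{eq:budget} and the monotonicity of the loss. This proves \eqref{eq:vol1}.

\vspace{3pt}
\noindent\textbf{Two views.}~Let $m=2$. Write $i'$ for the other sample in the class of $i$, and set $\pi_i=1-\Pb_{ii'}$. Then $\sum_i\pi_i=-\ip{\Sm}{\Gb^0}$. In the $i$-th term of $\mathcal V$, the trace is at most $\sum_j\Pb_{ij}\norm{\hb_j-\hb_{i'}}^2\leq4\pi_i$, and the second sum is at most $2\pi_i$. Also $\tr\Bb=\sum_{i,j}\Pb_{ij}(\Gb_{ii'}-\Gb_{ij})\leq2\sum_i\pi_i$. Therefore
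\[
\tr\Bb+\mathcal V\leq-(3\beta+2)\ip{\Sm}{\Gb^0}.
\]
Now $\Gb^\vartheta=(1-\vartheta)\Gb^0+\vartheta\ones\ones^\top$ and $\ip{\Sm}{\ones\ones^\top}=0$. So the right side of \eqref{eq:growth} is at least
\[
\frac\beta n\ip{\Sm}{\Gb-(1-\vartheta)\Gb^0}=\frac\beta n\ip{\Sm}{\Gb-\Gb^\vartheta}\geq\Lsc-\Lc_\vartheta.
\]
Integrating as before proves \eqref{eq:vol2}.

\vspace{3pt}
\noindent\textbf{Gradient descent.}~On the product of unit balls, write $\mathcal T_\eta=\mathrm{id}-\eta g+\mathcal F$. For $\eta L\leq1/C$, the remainder $\mathcal F$ is $C\eta^2L^2$-Lipschitz. So $\mathcal T_\eta$ is injective, and \eqref{eq:budget} holds for its iterates. On the tangent space, $d\mathcal T_\eta^\top d\mathcal T_\eta=\Id-2\eta\Hess f+O(\eta^2L^2)$ in operator norm. One step therefore changes $\log\mathrm{Jac}$ by at least $-\eta\Delta f-Cnd\eta^2L^2$.

Let $y_i=y_j$ and $\ub=\eb_i-\eb_j$. Both $g$ and $\mathcal F$ commute with the exchange of $i$ and $j$. Applying their Lipschitz bounds to $\Hb$ and its exchanged copy gives
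\[
\norm{g(\Hb)\ub}\leq L\norm{\Hb\ub},\qquad\norm{\mathcal F(\Hb)\ub}\leq C\eta^2L^2\norm{\Hb\ub}.
\]
With the inequality of Lemma~\ref{lem:swap}, it follows that
\[
\log\norm{\mathcal T_\eta(\Hb)\ub}\leq\log\norm{\Hb\ub}-\frac\eta2\ub^\top\Bb\ub+C\eta^2L^2.
\]
So the one-step increment of $\Psi$, divided by $\eta$, satisfies \eqref{eq:growth} up to an error $Cm\beta\eta L^2\leq\eta(n\bb)^C$. Summing over the $t/\eta$ steps completes the proof. \qed

\end{document}
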